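# How accurate must a polynomial MHSS preconditioner be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** COCG and COCR are studied for the system $(B+iC)x=b$, with $B,C$ real symmetric positive semidefinite, when the preconditioner is a real symmetric approximation of $(B+C)^{-1}$ with relative error $\delta$. The arithmetic is exact, the initial guess is zero, $b$ is real up to a scalar factor, and residuals are measured in the norm of the preconditioner. In the worst case, the smallest relative residual of COCG is of exact order $\delta^{\gamma}$, with $\gamma\approx0.861$ and constants independent of the size. Convergence is geometric down to this level and can be followed by geometric divergence. Thus, to guarantee a small tolerance, the preconditioner must be more accurate than the tolerance itself. The exponent is found for every sector of opening less than $\pi$, and it equals $1$ exactly when the opening is at most $\pi/3$. COCR obeys the same law for openings below $\pi/2$ and has no guarantee from $\pi/2$ on. The degrees needed by the Chebyshev and Jacobi preconditioners follow.

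## 1. Introduction

This paper concerns the complex symmetric system $Ax=b$, where $A=B+iC$, the matrices $B,C$ are real symmetric positive semidefinite, and $M=B+C$ is symmetric positive definite (SPD). One step of the preconditioned MHSS iteration [2] amounts to a solve with $M$. Bertolazzi and Frego [3] replace this solve by a Chebyshev or Jacobi polynomial $s_m(M)$ and use it inside COCG [17] or COCR [15]. Their Chebyshev polynomial is designed to move the eigenvalues of $s_m(M)M$ into $[1-\delta,1+\delta]$. Their first group of tests uses $b=(1+i)\mathbb 1$, a multiple of a real vector.

For such right-hand sides the case $\delta=0$ is classical. The preconditioned matrix is then a complex shift of a real symmetric matrix, and COCG is a Galerkin method of the type studied by Widlund [18] and Freund [8]. It cannot break down, and it converges at least at the rate $\sqrt2-1$. For $0<\delta<1$ the condition number remains bounded and GMRES still converges [7]. However, the shift structure is lost, so the breakdowns of the complex symmetric Lanczos process [9] become possible.

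The sensitivity of Widlund-type recurrences to inexact solves motivated the flexible methods of [6]. PMHSS with truncated inner iterations is tested in [1], and inexact Krylov methods in general are analysed in [14]. To our knowledge, the following question has not been considered.

> *Given $\delta$, what residual is COCG certain to reach? Equivalently, what degree of the polynomial guarantees a prescribed tolerance?*

We answer it up to constant factors. First-order perturbation theory suggests the answer $\delta$, but the true answer is $\delta^{0.861\ldots}$. The main tool is an inequality with a sharp exponent, which bounds an orthonormal polynomial on an interval by its value at one complex point.

Section 1.1 states the result and Section 2 normalizes the problem. Section 3 proves the polynomial inequality. Sections 4 and 5 give the upper and lower bounds. Section 6 treats the two preconditioners of [3], Section 7 evaluates two examples, and Section 8 concludes.

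### 1.1. The guaranteed accuracy

Put $K=C-B$, so that $(1-i)A=M+iK$.

**Assumption 1.1.** Let $\tau>0$ and $0\le\delta<1$.

- $M$ is real SPD, $K$ is real symmetric, and $-\tau M\le K\le\tau M$.
- Applying the preconditioner means multiplying by a fixed nonzero multiple of a real SPD matrix $S$, and the eigenvalues of $SM$ lie in $[1-\delta,1+\delta]$.
- $b\neq0$ is a complex multiple of a real vector, $x_0=0$, and the arithmetic is exact.

The numerical range of $A$ then lies in a sector of opening $2\arctan\tau$. The value $\tau=1$ gives exactly the class $B,C\ge0$. Some restriction on $b$ is necessary, because COCG stops at once if $b^TSb=0$.

The relative residual at step $n$ is
$$\varrho_n=\|S^{1/2}(b-Ax_n)\|\,/\,\|S^{1/2}b\|.$$
The *guaranteed accuracy* $\mathcal E(\delta,\tau)$ of a method is the supremum of $\min_n\varrho_n$ over all problems, of all sizes, that satisfy Assumption 1.1. The minimum runs over all the iterates that the method produces.

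We write $f\lesssim g$ if $f\le cg$ with $c$ depending only on $\tau$, and $f\asymp g$ if also $g\lesssim f$. The Green function of the interval $[a,\tau]$ is
$$g_a(z)=\operatorname{arccosh}\frac{|z-a|+|z-\tau|}{\tau-a}.$$
Define
$$\gamma=\gamma(\tau)=\inf_{-\tau<a<\tau}\frac{g_a(i)}{g_a(-\tau)}. \tag{1}$$

**Theorem 1.2.** *Let $\tau>0$ and $0<\delta<1$.*

1. *For COCG, $\mathcal E(\delta,\tau)\asymp\delta^{\gamma(\tau)}$.*
2. *For COCR with $\tau<1$, $\mathcal E(\delta,\tau)\asymp\delta^{\gamma(\tau)}$.*
3. *For COCR with $\tau\ge1$, $\mathcal E(\delta,\tau)=1$. This holds also for $\delta=0$.*

**Remark 1.3.** The quotient in (1) is positive and continuous. It tends to $\infty$ as $a\to-\tau$ and to $1$ as $a\to\tau$, so $0<\gamma\le1$. It is less than $1$ exactly when
$$\sqrt{1+a^2}-a<3\tau-\sqrt{1+\tau^2}.$$
The left side decreases in $a$. Hence $\gamma<1$ if and only if $\tau>1/\sqrt3$, and the infimum is then attained. Numerical minimization gives $\gamma(1)\approx0.8614$, attained at $a\approx0.172$.

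## 2. Reduction to a shifted system

Let
$$\hat A=S^{1/2}(M+iK)S^{1/2}=H+iG,$$
and let $v$ be a real unit vector proportional to $S^{1/2}b$. The matrices $H,G$ are real symmetric and satisfy
$$\|H-I\|\le\delta,\qquad -\tau H\le G\le\tau H. \tag{2}$$
Every such triple $(H,G,v)$ occurs, for example with $S=I$.

Set $\ell=0$ for COCG and $\ell=1$ for COCR. In the new variables both methods start from $r_0=d_0=v$ and compute
$$\rho_k=r_k^T\hat A^\ell r_k,\qquad \mu_k=d_k^T\hat A^{\ell+1}d_k,$$
$$r_{k+1}=r_k-\frac{\rho_k}{\mu_k}\hat Ad_k,\qquad d_{k+1}=r_{k+1}+\frac{\rho_{k+1}}{\rho_k}d_k.$$
Here $\varrho_k=\|r_k\|$. If $\rho_k\mu_k=0$, no new iterate is produced and the method stops.

Write $\hat A=I+iX=i(X-iI)$. Every residual $r_n$ has the form $p(X)v$ with $\deg p\le n$ and $p(i)=1$. The following description is standard.

**Lemma 2.1.** *Let $W_k$ have columns $P_0(X)v,\dots,P_{k-1}(X)v$, where $P_j$ has exact degree $j$. The method performs $n$ steps if and only if $W_k^T\hat A^\ell W_k$ and $W_k^T\hat A^{\ell+1}W_k$ are nonsingular for $1\le k\le n$. In that case $r_n$ is the unique vector in $v+\operatorname{range}(\hat AW_n)$ with $W_n^T\hat A^\ell r_n=0$.*

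*Proof.* Suppose that $k-1$ steps have been performed. The usual induction for conjugate gradients uses only symmetry. It shows that the $r_j$ are mutually orthogonal for the bilinear form $\hat A^\ell$, and the $d_j$ for $\hat A^{\ell+1}$. Both $r_j$ and $d_j$ are given by polynomials of exact degree $j$. Thus the two matrices are congruent to $\operatorname{diag}(\rho_0,\dots,\rho_{k-1})$ and $\operatorname{diag}(\mu_0,\dots,\mu_{k-1})$, and the claims follow by induction. ∎

This already gives part 3 of Theorem 1.2. Take $B=\operatorname{diag}(1,0)$, $C=\operatorname{diag}(0,1)$, $S=I$ and $b=(1,1)^T$. Then $\hat A=\operatorname{diag}(1-i,1+i)$, and COCR has $\mu_0=v^T\hat A^2v=0$.

## 3. Growth of orthogonal polynomials

**Theorem 3.1.** *Let $p$ be a nonconstant real polynomial whose zeros $\theta_j$ are simple and lie in $[-\tau,\tau]$. If $\sum_j|p'(\theta_j)|^{-1}\le1$, then*
$$\max_{[-\tau,\tau]}|p|\lesssim|p(i)|^{1/\gamma}.$$

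The proof identifies the support of a weighted equilibrium measure by optimizing an endpoint, an idea due to Mhaskar and Saff [11]. It uses the following classical facts.

Let $L=\tau-a$, let $\omega$ be the arcsine probability measure on $[a,\tau]$, and let $R(z)=\sqrt{(z-a)(z-\tau)}$, with $R(z)\sim z$ at infinity. For $z\notin[a,\tau]$,
$$\int\frac{d\omega(t)}{z-t}=\frac1{R(z)},\qquad g_a(z)=\int\log|z-t|\,d\omega(t)-\log\frac L4. \tag{3}$$
The harmonic measure at $z$ is $h_z\,d\omega$, where $h_z(t)=\operatorname{Re}\frac{R(z)}{z-t}$. It satisfies the balayage identity [13, Section II.4]
$$\int\log|\theta-t|\,h_z(t)\,d\omega(t)=\log|\theta-z|-g_a(z),\qquad\theta\in[a,\tau]. \tag{4}$$
Finally, Boole's lemma [10] says that, for $c_j\ge0$ and real $\theta_j$, the set of real $t$ with $|\sum_jc_j/(t-\theta_j)|>\lambda$ has Lebesgue measure $2\sum_jc_j/\lambda$.

*Proof.* The expansion
$$\frac1{p(t)}=\sum_j\frac1{p'(\theta_j)(t-\theta_j)} \tag{5}$$
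gives $|p(i)|\ge1$. By reflection it suffices to bound $|p(x)|$ for $x\in[-\tau,0]$ with $p(x)\ne0$.

Suppose first that $\tau-x\le\sqrt{1+\tau^2}$. For $\theta\le\tau$ we have
$$(\theta-x)^2-\theta^2\le x^2-2x\tau\le1.$$
Hence $|x-\theta_j|\le|i-\theta_j|$ for every $j$, and $|p(x)|\le|p(i)|\le|p(i)|^{1/\gamma}$.

From now on let $\tau-x>\sqrt{1+\tau^2}$.

*Choice of the interval.* On $x<a<\tau$, the quotient $g_a(i)/g_a(x)$ tends to $\infty$ at the left end, and to $1$ from below at the right end. It therefore has a minimum $\gamma_x<1$ at an interior point $a$, which we fix. Since $g_a(x)\le g_a(-\tau)$, we have $\gamma_x\ge\gamma$.

Put $h=h_i-\gamma_xh_x$, regarded as a rational function on the real line. By (3), $\int h\,d\omega=1-\gamma_x$. Differentiating $g_a(z)=\operatorname{Re}\operatorname{arccosh}\frac{2z-a-\tau}{\tau-a}$ gives $\partial_ag_a(z)=h_z(a)/L$. The minimality of $a$ thus yields
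$$h(a)=0.$$

*The sign of the potential.* For real $\theta\ne x$ define
$$\Psi(\theta)=\int\log|\theta-t|\,h(t)\,d\omega(t)-\log|\theta-i|+\gamma_x\log|\theta-x|.$$
This function is continuous and tends to $0$ at $\pm\infty$. By (4), on $[a,\tau]$ it equals $\gamma_xg_a(x)-g_a(i)=0$. Outside $[a,\tau]$, partial fractions and (3) give
$$\int\frac{h_z(t)}{\theta-t}\,d\omega(t)=\frac{h_z(\theta)}{R(\theta)}+\operatorname{Re}\frac1{\theta-z},
\qquad\text{so}\qquad \Psi'(\theta)=\frac{h(\theta)}{R(\theta)}.$$
Since $\Psi(\tau)=\Psi(+\infty)=0$, Rolle's theorem gives a zero $t_*>\tau$ of $h$.

Now $(1+t^2)(t-x)h(t)$ is a polynomial of degree at most two. It vanishes at $a$ and $t_*$, and its value at $x$ is $\gamma_xR(x)(1+x^2)<0$. Hence
$$h(t)=c\,\frac{(t-a)(t_*-t)}{(1+t^2)(t-x)}\qquad\text{with }c>0.$$
In particular $h\ge0$ on $[a,\tau]$. Because $R<0$ on $(-\infty,a)$, the function $\Psi$ decreases from $0$ on $(-\infty,x)$ and increases to $0$ on $(x,a)$. Therefore $\Psi(\theta)\le0$ for all $\theta\le\tau$, $\theta\ne x$.

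Sum this inequality over the zeros of $p$. The leading coefficient cancels, and we obtain
$$\gamma_x\log|p(x)|\le\log|p(i)|+(1-\gamma_x)\log\frac1L+\int\log\frac L{|p|}\,h\,d\omega. \tag{6}$$

*The last two terms are bounded.* Since $\tau-x>1$, we have $g_a(x)\ge\log(1/L)$. By (3),
$$(1-\gamma_x)\log\frac1L\le g_a(x)-g_a(i)=\int\log\frac{|x-t|}{|i-t|}\,d\omega(t)\le\log(2\tau).$$

For the integral, note that $0\le h\le h_i\le\sqrt{1+\tau^2}$ on $[a,\tau]$. Split (5) according to the signs of the residues. Boole's lemma then shows that $\{|1/p|>\lambda\}$ has Lebesgue measure at most $4/\lambda$.

The arcsine density is largest near the endpoints, so every measurable $E\subset[a,\tau]$ satisfies
$$\omega(E)\le\frac2\pi\arccos\Big(1-\frac{|E|}L\Big)\le\sqrt{|E|/L}.$$
Consequently $\omega\{\log(L/|p|)>y\}\le2e^{-y/2}$. Integration over $y>0$ gives $\int\log^+(L/|p|)\,d\omega\le4$.

Thus (6) yields $|p(x)|^{\gamma_x}\le c_0|p(i)|$, where $c_0=2\tau e^{4\sqrt{1+\tau^2}}$. The right side is at least $1$ and $\gamma_x\ge\gamma$, which proves the theorem. ∎

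The theorem applies to Jacobi matrices, that is, real symmetric tridiagonal matrices with positive off-diagonal entries.

**Corollary 3.2.** *Let $J$ be a Jacobi matrix with $\|J\|\le\tau$. Let $p(t)$ be $\det(tI-J)$ divided by the product of the subdiagonal entries. Then $\max_{[-\tau,\tau]}|p|\lesssim|p(i)|^{1/\gamma}$.*

*Proof.* The function $1/p(t)$ is the corner entry of $(tI-J)^{-1}$. Its residues are the products of the first and last components of the orthonormal eigenvectors. By Cauchy–Schwarz their absolute values sum to at most $1$. ∎

Toeplitz matrices whose spectra fill $[a,\tau]$ show that the exponent $1/\gamma$ cannot be lowered. They are used again in Section 5.

## 4. Convergence down to the level $\delta^\gamma$

Put $q=\tau/(1+\sqrt{1+\tau^2})$. For $\tau=1$ this is $\sqrt2-1$.

**Theorem 4.1.** *Let Assumption 1.1 hold with $\delta>0$. Consider COCG, or COCR with $\tau<1$. There is an index $n_*\ge0$ such that the method performs at least $n_*$ steps and*
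$$\varrho_n\lesssim q^n\quad(n<n_*),\qquad \varrho_{n_*}\lesssim\delta^\gamma.$$
*For $n\le n_*$ the residual is within a constant factor of the GMRES residual:*
$$\varrho_n\lesssim\min\{\|p(X)v\|:\deg p\le n,\ p(i)=1\}. \tag{7}$$

The proof compares the method with a real Lanczos process. Perturbed Lanczos recurrences and Krylov bases are a classical subject [4, 12]. Here Corollary 3.2 bounds the amplification of the perturbation in terms of the residual alone.

By (2),
$$X=G_0+F,\qquad G_0=\frac G{1+\delta},\qquad\|G_0\|\le\tau,\qquad\|F\|\le(1+\tau)\delta.$$
The real Lanczos process for $(G_0,v)$ produces orthonormal vectors $v_0,\dots,v_{\nu-1}$ and a Jacobi matrix $J$ with $\|J\|\le\tau$. Its diagonal is $\alpha_0,\dots,\alpha_{\nu-1}$ and its subdiagonal is $\beta_1,\dots,\beta_{\nu-1}\in(0,\tau]$. Set $\beta_\nu=0$ and $v_\nu=0$.

Let $J[j,k]$ be the principal block with indices $j,\dots,k$. Empty determinants and products equal $1$. For $0\le j<k\le\nu$ define
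$$\pi_k(t)=\det(tI-J[0,k-1]),\qquad \pi_{j,k}(t)=\det(tI-J[j+1,k-1]),\qquad Q_{j,k}=\frac{\pi_{j,k}}{\beta_{j+1}\cdots\beta_{k-1}},$$
and let $\pi_0=1$. For $k<\nu$ put
$$P_k=\frac{\pi_k}{\beta_1\cdots\beta_k},\qquad \Lambda_k=|P_k(i)|.$$
Then $v_k=P_k(G_0)v$ and $\Lambda_0=1$. Set $\Lambda_\nu=\infty$.

**Lemma 4.2.** *The following bounds hold.*

- (a) *$|\pi_{k-1}(i)|\le|\pi_k(i)|$ for $1\le k\le\nu$. In particular $\Lambda_{k-1}\le\beta_k\Lambda_k$ for $1\le k<\nu$.*
- (b) *$\Lambda_j\lesssim q^{k-j}\Lambda_k$ for $0\le j\le k<\nu$.*
- (c) *$\|Q_{j,k}(G_0)\|\lesssim(\Lambda_{k-1}/\Lambda_j)^{1/\gamma}$ for $0\le j<k\le\nu$.*

*Proof.* The matrix $Y=(iI-J[0,k-1])^{-1}$ has norm at most $1$. Cramer's rule gives
$$Y_{jj}=\frac{\pi_j(i)\pi_{j,k}(i)}{\pi_k(i)},\qquad Y_{j,k-1}=\frac{\pi_j(i)\beta_{j+1}\cdots\beta_{k-1}}{\pi_k(i)}. \tag{8}$$
Taking $j=k-1$ proves (a).

For (b) we use the argument of Demko, Moss and Smith [5]. In the expansion of $1/(i-t)$ in the Chebyshev polynomials $T_l(t/\tau)$, the $l$-th coefficient has modulus at most $2q^l$. Terms with $l<k-1-j$ do not contribute to the entry $(j,k-1)$. Hence, for $j<k<\nu$,
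$$\frac{\Lambda_j}{\beta_k\Lambda_k}=|Y_{j,k-1}|\lesssim q^{k-j}.$$

Claim (c) is trivial for $k=j+1$. Otherwise, apply Corollary 3.2 to $J[j+1,k-1]$, whose polynomial is $\beta_{j+1}Q_{j,k}$. Since $\gamma\le1$,
$$\|Q_{j,k}(G_0)\|\lesssim\beta_{j+1}^{1/\gamma-1}|Q_{j,k}(i)|^{1/\gamma}\lesssim|Q_{j,k}(i)|^{1/\gamma}.$$
The bound $|Y_{jj}|\le1$ gives
$$|Q_{j,k}(i)|\le\frac{|\pi_k(i)|}{|\pi_{k-1}(i)|}\cdot\frac{\Lambda_{k-1}}{\Lambda_j}.$$
By the three-term recurrence and (a), the first factor is at most $1+\tau+\tau^2$. ∎

*Proof of Theorem 4.1.* Let $\eta>0$ be a small constant depending only on $\tau$. Until it is fixed, the implied constants do not depend on it. If $\delta>\eta$, take $n_*=0$. Otherwise, let $n_*\in\{1,\dots,\nu\}$ be the first index with
$$\delta\Lambda_{n_*}^{1/\gamma}>\eta.$$

*The Krylov basis stays close to a real orthonormal one.* Put $w_k=P_k(X)v$ for $k<\nu$. The vectors $u_k=\pi_k(X)v$ satisfy
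$$u_{k+1}=(G_0-\alpha_kI)u_k-\beta_k^2u_{k-1}+Fu_k,$$
where the term $u_{-1}$ is absent. Variation of constants gives
$$u_k=\pi_k(G_0)v+\sum_{j<k}\pi_{j,k}(G_0)Fu_j.$$
Hence
$$\frac{\pi_k(X)v}{\beta_1\cdots\beta_{k-1}}=\beta_kv_k+f_k,\qquad f_k=\sum_{j<k}Q_{j,k}(G_0)Fw_j,\qquad 1\le k\le\nu. \tag{9}$$

By Lemma 4.2(b), $\sum_j\Lambda_j^{-1/\gamma}\lesssim1$. If $\|w_j\|\le2$ for all $j<k$, then (c) yields
$$\|f_k\|\lesssim\delta\Lambda_{k-1}^{1/\gamma}. \tag{10}$$
If also $k<n_*$, then (a) gives
$$\|w_k-v_k\|=\frac{\|f_k\|}{\beta_k}\lesssim\delta\,\beta_k^{1/\gamma-1}\Lambda_k^{1/\gamma}\lesssim\delta\Lambda_k^{1/\gamma}\le\eta.$$
For small $\eta$, induction from $w_0=v_0$ shows that $\|w_k\|\le2$ for all $k<n_*$. So (10) holds for all $1\le k\le n_*$.

Let $W_n=[w_0,\dots,w_{n-1}]$ and $V_n=[v_0,\dots,v_{n-1}]$, with $1\le n\le n_*$. Using (b) again,
$$\|W_n-V_n\|\lesssim\delta\sum_{k<n}\Lambda_k^{1/\gamma}\lesssim\delta\Lambda_{n-1}^{1/\gamma}\le\eta.$$

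*There is no breakdown.* Since $\delta\le\eta$, for $l=0,1,2$ we obtain
$$\|W_n^T\hat A^lW_n-V_n^T(I+iG_0)^lV_n\|\lesssim\eta.$$
The Hermitian part of $V_n^T(I+iG_0)^lV_n$ is $I$ for $l=0,1$, and it is at least $(1-\tau^2)I$ for $l=2$. The case $l=2$ is needed only for COCR.

Now fix $\eta$ so small that the matrices of Lemma 2.1 have inverses of norm $\lesssim1$ for all $n\le n_*$. The method then performs $n_*$ steps, and
$$r_n=(I-\Pi_n)v,\qquad\Pi_n=\hat AW_n(W_n^T\hat A^{\ell+1}W_n)^{-1}W_n^T\hat A^\ell,\qquad\|\Pi_n\|\lesssim1.$$
If $\deg p\le n$ and $p(i)=1$, then $v-p(X)v$ lies in the range of $\hat AW_n$, which $I-\Pi_n$ annihilates. This proves (7).

*The residuals.* For $n<n_*$, choose $p=P_n/P_n(i)$ in (7). This gives $\varrho_n\lesssim1/\Lambda_n\lesssim q^n$.

For $n=n_*$, choose $p=\pi_n/\pi_n(i)$. By (a), $|\pi_n(i)|/(\beta_1\cdots\beta_{n-1})\ge\Lambda_{n-1}$. Therefore (9) and (10) give
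$$\varrho_n\lesssim\frac1{\Lambda_n}+\delta\Lambda_{n-1}^{1/\gamma-1}\le\Big(\frac\delta\eta\Big)^\gamma+\delta\Big(\frac\eta\delta\Big)^{1-\gamma}\lesssim\delta^\gamma.\qquad∎$$

## 5. Divergence after the level $\delta^\gamma$

A vector $u\neq0$ with $u^Tu=0$ can be invisible to all the scalar products of the method. The construction below feeds such a vector into the residual with strength $\delta$. The iteration then amplifies it.

Fix $a\in(-\tau,\tau)$ and $n\ge1$. Let $J$ now be the $n\times n$ tridiagonal Toeplitz matrix with diagonal $\alpha=(\tau+a)/2$ and off-diagonal $\beta=(\tau-a)/4$. Its eigenvalues lie in $(a,\tau)$. Suppose that $\kappa=1-\delta(1+1/\tau)\ge1/2$. In dimension $n+2$, set
$$v=e_1,\qquad u=e_{n+1}+ie_{n+2},\qquad X=\kappa\operatorname{diag}(J,-\tau,-\tau)+\delta(ue_1^T+e_1u^T). \tag{11}$$
For $I+iX=H+iG$ we have $\|H-I\|=\delta$ and $\|G\|\le\kappa\tau+\delta=\tau(1-\delta)$. Thus (2) holds.

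Let $U_k$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Put
$$P_k(t)=U_k\Big(\frac{t/\kappa-\alpha}{2\beta}\Big),\qquad z_k=\frac\delta{\kappa\beta}\,U_{k-1}\Big(\frac{-\tau-\alpha}{2\beta}\Big).$$

**Lemma 5.1.** *On problem (11), COCG performs exactly $n$ steps, and*
$$\varrho_k^2=\frac{1+2z_k^2}{|P_k(i)|^2}\quad(k<n),\qquad\varrho_n^2=\frac{2z_n^2}{|P_n(i)|^2}. \tag{12}$$
*If $\tau<1$, COCR also performs exactly $n$ steps and has the same final residual. For $k<n$ its residuals satisfy*
$$\varrho_k^2\ge\Big(\sum_{j\le k}|P_j(i)|^2\Big)^{-1}. \tag{13}$$

*Proof.* Let $\mathcal V=\operatorname{span}(e_1,\dots,e_n)$. For $y\in\mathcal V$ we have $u^Ty=u^Tu=0$, and
$$Xy=\kappa Jy+\delta(e_1^Ty)u,\qquad Xu=-\kappa\tau u.$$
The recurrence $\kappa\beta P_{k+1}=(t-\kappa\alpha)P_k-\kappa\beta P_{k-1}$ therefore gives
$$P_k(X)e_1=e_{k+1}+z_ku\quad(k<n),\qquad P_n(X)e_1=z_nu.$$

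It follows that, for $k\le n$, the matrix $W_k^T\hat A^lW_k$ is the leading $k\times k$ block of $(I+i\kappa J)^l$. Its Hermitian part is positive definite for $l=0,1$, and also for $l=2$ when $\tau<1$. By Lemma 2.1, $n$ steps are performed.

The vector $P_k(X)e_1/P_k(i)$ satisfies the orthogonality condition of COCG, which proves (12). For $k=n$ it is a multiple of the eigenvector $u$. Hence it also satisfies the condition of COCR, and $\rho_n=0$ for both methods.

Finally, any residual at a step $k<n$ equals $\sum_{j\le k}c_jP_j(X)e_1$ with $\sum_jc_jP_j(i)=1$. Its squared norm is at least $\sum_j|c_j|^2$, so (13) follows from Cauchy–Schwarz. ∎

**Theorem 5.2.** *Let $\tau>1/\sqrt3$, let $a$ attain the infimum in (1), and let $\delta>0$ be sufficiently small in terms of $\tau$. Put*
$$g=g_a(-\tau),\qquad g'=g_a(i/\kappa),\qquad n_0=\lceil g^{-1}\log(1/\delta)\rceil.$$
*Then $g'=\gamma g+O(\delta)<g$. For every $n\ge n_0$, COCG on problem (11) satisfies*
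$$\varrho_k\asymp e^{-kg'}+\delta e^{k(g-g')}\gtrsim\delta^\gamma,\qquad0\le k\le n.$$
*If $\tau<1$ and $n=n_0$, all the residuals of COCR are $\gtrsim\delta^\gamma$ as well.*

*Proof.* The estimate for $g'$ follows from $g_a(i)=\gamma g$, $\kappa=1-O(\delta)$ and $\gamma<1$.

If $w=(\phi+\phi^{-1})/2$ with $|\phi|>1$, then
$$U_k(w)=\phi^k\,\frac{1-\phi^{-2k-2}}{1-\phi^{-2}}.$$
Hence $|P_k(i)|\asymp e^{kg'}$ for $k\ge0$, and $|z_k|\asymp\delta e^{kg}$ for $k\ge1$. Substitution in (12) gives the two-sided estimate. At $k=n$ we use $\delta e^{ng}\ge1$.

For $k\le n_0$ the first term is at least $e^{-n_0g'}$, and for $k\ge n_0$ the second term is. Since $n_0\delta\lesssim1$, we have $e^{-n_0g'}\asymp\delta^\gamma$.

For COCR, (13) gives $\varrho_k\gtrsim e^{-n_0g'}$ when $k<n_0$, and the last residual is that of COCG. ∎

*Proof of Theorem 1.2.* Part 3 was proved in Section 2. The upper bounds in parts 1 and 2 are given by Theorem 4.1.

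Since $\mathcal E$ is nondecreasing in $\delta$, the lower bounds need only be proved for small $\delta$. For $\tau>1/\sqrt3$ they follow from Theorem 5.2. For $\tau\le1/\sqrt3$ we have $\gamma=1$, and we take $a=0$ and $n=1$ in Lemma 5.1. Both methods then stop with $\varrho_0=1$ and $\varrho_1\asymp\delta$. ∎

## 6. Degree of the polynomial preconditioner

The lower bound persists when $S$ is one of the polynomials of [3]. In this section $\tau=1$, $m\ge1$ and $0<\epsilon\le1/2$. Let $\mathcal F_m$ be the supremum of $\min_n\varrho_n$ for COCG with $S=s_m(B+C)$. The supremum runs over $B,C\ge0$ with the spectrum of $B+C$ in $[\epsilon,1]$, and over $b$ as in Assumption 1.1. All implied constants are absolute.

**Lemma 6.1.** *Suppose that $s_m>0$ on $[\epsilon,1]$. Suppose also that on $[1/2,1]$ the function $\lambda s_m(\lambda)$ takes every value in $[c(1-\delta),c(1+\delta)]$, for some $c>0$ and $0<\delta<1$. Then $\mathcal F_m\gtrsim\delta^\gamma$.*

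*Proof.* We may assume that $\delta$ is small. Take $H,G,v$ from Theorem 5.2. Choose $M$ with the same eigenvectors as $H$, with eigenvalues in $[1/2,1]$, and with $Ms_m(M)=cH$. Set
$$S=s_m(M),\qquad K=cS^{-1/2}GS^{-1/2},\qquad b=S^{-1/2}v.$$
By (2) and congruence, $B=(M-K)/2$ and $C=(M+K)/2$ are positive semidefinite. The transformed matrix is $c(H+iG)$, and the factor $c$ does not change the residuals. ∎

In this example $M$ has condition number at most $2$, and $S$ has condition number at most $6$. The lower bound therefore holds for the Euclidean residual too. A real orthogonal change of basis and a scaling turn $b$ into $(1+i)\mathbb 1$.

### 6.1. Chebyshev preconditioner

Here $1-\lambda s_m(\lambda)$ is the Chebyshev polynomial of degree $m+1$ for $[\epsilon,1]$, normalized to equal $1$ at the origin.

**Corollary 6.2.** *For the Chebyshev preconditioner,*
$$\mathcal F_m\asymp\Big(\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\Big)^{\gamma(m+1)}.$$

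*Proof.* On $[\epsilon,1]$ the maximum of $|1-\lambda s_m(\lambda)|$ is
$$\delta=1\Big/\cosh\Big((m+1)\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big).$$
Both values $\pm\delta$ are attained in $[(1+\epsilon)/2,1]$. Apply Theorem 4.1 and Lemma 6.1. ∎

For fixed $\epsilon$ and a tolerance tending to zero, the required degree is thus asymptotically $1/\gamma\approx1.161$ times the degree that inverts $M$ itself to that tolerance.

### 6.2. Jacobi preconditioner

Here $1-\lambda s_m(\lambda)$ is the orthogonal polynomial of degree $m+1$ for the weight $\lambda$ on $[0,1]$, again normalized at the origin.

**Corollary 6.3.** *For the Jacobi preconditioner with $(m+2)\sqrt\epsilon>1$,*
$$m^{-\gamma}\lesssim\mathcal F_m\lesssim(m\sqrt\epsilon)^{-\gamma}.$$

*Proof.* Write $r(\lambda)=1-\lambda s_m(\lambda)$. The endpoint values of the Jacobi polynomials give $|r(1)|=1/(m+2)$.

For a nondecreasing weight $w$ and any of its orthogonal polynomials $r$, the function $\sqrt w\,|r|$ is largest at the right endpoint [16, Theorem 7.2]. Thus $|r|\le1/((m+2)\sqrt\epsilon)$ on $[\epsilon,1]$, and Theorem 4.1 gives the upper bound.

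The polynomial of degree one vanishes at $2/3$, so by interlacing $r$ has a zero in $[2/3,1]$. On this interval $\lambda s_m(\lambda)$ therefore takes all values between $1$ and $1-r(1)$. Lemma 6.1 applies with $\delta=1/(2m+5)$. ∎

For fixed $\epsilon$, the Jacobi degree that guarantees a small tolerance $\mathrm{tol}$ is therefore of order $\mathrm{tol}^{-1/\gamma}$.

## 7. Numerical examples

The table evaluates the closed formula (12) for $\tau=1$, $a=0.172$, $\delta=10^{-6}$ and $n\geq100$. It describes exact arithmetic and is not the record of a floating-point run.

| $k$ | 0 | 3 | 7 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| $\varrho_k$ | $1$ | $5.5\cdot10^{-3}$ | $8.5\cdot10^{-6}$ | $2.5\cdot10^{-4}$ | $1.1$ | $1.3\cdot10^{6}$ |

The minimum occurs at $k=7$ and is close to $\delta^\gamma\approx6.8\cdot10^{-6}$. The matrix $\hat A$ has condition number below $1.5$.

For the value $\delta=0.2$ used in [3], three unknowns suffice to stop COCG. Take $v=e_1$, $u=e_2+ie_3$ and $X=\delta(ue_1^T+e_1u^T)$. Then (2) holds with $\tau=1$, and $r_1=-i\delta u$. The method breaks down with $\varrho_1\approx0.28$.

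## 8. Conclusions

For systems with positive semidefinite real and imaginary parts and a right-hand side that is real up to a factor, an MHSS preconditioner of accuracy $\delta$ guarantees COCG a residual of order $\delta^{0.861\ldots}$, and no smaller. Down to that level the method is within a constant factor of GMRES, independently of the size. Afterwards it can diverge for arbitrarily many steps, although the preconditioned matrix is well conditioned. On the same class COCR can break down even with the exact preconditioner.

These are worst-case statements in exact arithmetic. They are compatible with the successful tests of [3] at $\delta=0.2$ and tolerance $10^{-8}$. They show that such success depends on properties of the problem beyond $\delta$ and the condition number.

## References

1. M. I. Andersson, F. Liu, S. Markidis, *Anderson accelerated PMHSS for complex-symmetric linear systems*, arXiv:2308.00630.
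2. Z.-Z. Bai, M. Benzi, F. Chen, *On preconditioned MHSS iteration methods for complex symmetric linear systems*, Numer. Algorithms 56 (2011).
3. E. Bertolazzi, M. Frego, *Preconditioning complex symmetric linear systems*, arXiv:1405.6297.
4. J.-F. Carpraux, S. K. Godunov, S. V. Kuznetsov, *Condition number of the Krylov bases and subspaces*, Linear Algebra Appl. 248 (1996).
5. S. Demko, W. F. Moss, P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp. 43 (1984).
6. M. Diab, A. Frommer, K. Kahl, *A flexible short recurrence Krylov subspace method for matrices arising in the time integration of port-Hamiltonian systems and ODEs/DAEs with a dissipative Hamiltonian*, BIT 63 (2023).
7. S. C. Eisenstat, H. C. Elman, M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal. 20 (1983).
8. R. W. Freund, *On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices*, Numer. Math. 57 (1990).
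9. R. W. Freund, *Conjugate gradient-type methods for linear systems with complex symmetric coefficient matrices*, SIAM J. Sci. Statist. Comput. 13 (1992).
10. L. H. Loomis, *A note on the Hilbert transform*, Bull. Amer. Math. Soc. 52 (1946).
11. H. N. Mhaskar, E. B. Saff, *Where does the sup norm of a weighted polynomial live?*, Constr. Approx. 1 (1985).
12. C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl. 34 (1980).
13. E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
14. V. Simoncini, D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput. 25 (2003).
15. T. Sogabe, S.-L. Zhang, *A COCR method for solving complex symmetric linear systems*, J. Comput. Appl. Math. 199 (2007).
16. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
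17. H. A. van der Vorst, J. B. M. Melissen, *A Petrov–Galerkin type method for solving $Ax=b$, where $A$ is symmetric complex*, IEEE Trans. Magn. 26 (1990).
18. O. Widlund, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal. 15 (1978).
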